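# Divergence under Repeated Jacobi Smoothing in Block Two-Grid Methods, with an Application to the Periodic Stokes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a block triangular transformation, a saddle-point system can be solved by a Two-Grid method with one damped Jacobi step. Its convergence is governed by a smoothing constant $\gamma$ and an approximation constant $\kappa$. We ask what happens when the Jacobi step is repeated $\nu$ times, and we show that repetition can destroy convergence.

Put $K=\kappa\gamma$. For large $K$ and $\nu\ge2$, we determine up to an absolute factor the relaxation parameters $\omega$ that are safe for all systems: $\nu\omega\gamma$ must be at most of order $K^{-1/2}$. For fixed $\gamma,\kappa>1$ and $0<\omega<2/\gamma$, the worst spectral radius over block circulant systems with symbols of size at most $s$ is asymptotic to
$$\frac{K-1}{2\pi}\,\log\min\{s,\sqrt\nu\}$$
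as $s,\nu\to\infty$. Finally, we consider the periodic Q1-iso-Q2/Q1 Stokes matrix with bilinear interpolation and the usual transformation parameter. For every admissible $\omega$, one step gives a uniformly convergent method, while a suitable larger number of steps gives a divergent one on every grid whose size is a multiple of four.

**Keywords:** Multigrid methods, saddle-point systems, block circulant matrices, smoothing steps, Stokes equation

## 1. Introduction

Multigrid methods for saddle-point systems usually rely on smoothers that couple velocity and pressure. Notay [3, 4] showed that point Jacobi smoothing suffices after a sparse triangular transformation. Bolten, Donatelli, Ferrari and Furci expressed his hypotheses through generating functions, for scalar symbols in [2] and for matrix-valued symbols in [1].

The convergence theorems for the Two-Grid Method (TGM) in [1, 2, 3] concern exactly one smoothing step. The experiments in [1] use up to four, and the extra steps are regarded as an acceleration. For symmetric positive definite (SPD) matrices this is justified, since an extra convergent Jacobi step cannot increase the energy norm of the iteration matrix. It is natural to ask whether extra steps are harmless for the transformed system too, and whether the block size plays a role.

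Earlier work approaches this question from other sides. Classical analyses of saddle-point multigrid, such as [10], assume elliptic regularity and a sufficiently large number of steps. For nonsymmetric matrices, the two-grid eigenvalues are characterized in [5] and the field of values is bounded in [6]. Several steps are covered in [7, 8, 9] when the transfer operators make the coarse grid correction orthogonal in a suitable inner product. The Galerkin correction used here is oblique. It is well known that such a correction may amplify the error, and small examples of nonconvergent nonsymmetric cycles appear in [8]. We know of no earlier result that determines the effect of $\nu$ under the hypotheses that guarantee convergence for $\nu=1$.

We prove three results under those hypotheses.

1. The method converges if $\omega\gamma\,(\nu+(\nu-1)\sqrt K)<2$. For large $K$ and $\nu\geq2$, this range is optimal up to an absolute factor. In particular, no choice of $\omega$ based on $\gamma$ alone makes two steps safe.
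2. For fixed $\gamma,\kappa>1$ and admissible $\omega$, the worst spectral radius is asymptotic to $\frac{K-1}{2\pi}\log\min\{s,\sqrt\nu\}$. It is bounded in $\nu$ for a fixed block size $s$ and unbounded otherwise, however close $K$ is to $1$.
3. Divergence occurs for the finite element pair studied in [1], with periodic boundary conditions and standard grid transfer operators. It occurs for every admissible $\omega$, with a number of steps depending on $\omega$.

The rest of this section fixes the notation and recalls the method. Section 2 proves the first result and Section 3 the second. Section 4 treats the Stokes problem, and Section 5 gives a numerical illustration.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $x^*$ for the conjugate transpose, and $\|x\|_H^2=x^*Hx$. Inequalities between Hermitian matrices are meant in the sense of quadratic forms.

Let $\mathbf n=(n,n)$ with $n$ even. We denote by $\mathcal C_{\mathbf n}(\mathbf f)$ the bi-level block circulant matrix generated by a matrix-valued trigonometric polynomial $\mathbf f$. The Fourier transform reduces it to block diagonal form, with samples of $\mathbf f$ as blocks. A *circulant prolongation* is a matrix $\mathcal C_{\mathbf n}(\mathbf p)(R_{\mathbf n}^T\otimes I)$, where $\mathbf p$ is square and $R_{\mathbf n}$ selects every second index in both directions.

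### 1.2. TGM for saddle-point systems

Let
$$\mathcal A=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}$$
be real, with $A$ SPD, $C\ge0$, and $C$ positive definite on the null space of $B^T$. Put $D_A=\operatorname{diag}(A)$ and take $0<\alpha<2/\lambda_{\max}(D_A^{-1}A)$. The transformed matrix is
$$\hat{\mathcal A}=\begin{bmatrix}I&\\ \alpha BD_A^{-1}&-I\end{bmatrix}\mathcal A\begin{bmatrix}I&-\alpha D_A^{-1}B^T\\&I\end{bmatrix}=\begin{bmatrix}A&\hat B^T\\-\hat B&\hat C\end{bmatrix},$$
where
$$\hat B=B(I-\alpha D_A^{-1}A),\qquad \hat C=C+BQB^T,\qquad Q=2\alpha D_A^{-1}-\alpha^2D_A^{-1}AD_A^{-1}.$$

Let $D_{\hat C}=\operatorname{diag}(\hat C)$ and $\mathcal D=D_A\oplus D_{\hat C}$. Let $\mathcal P=P_A\oplus P_{\hat C}$ have full column rank. The TGM with $\nu$ Jacobi steps has iteration matrix
$$E_\nu=(I-\omega\mathcal D^{-1}\hat{\mathcal A})^\nu(I-\Pi),\qquad \Pi=\mathcal P(\mathcal P^T\hat{\mathcal A}\mathcal P)^{-1}\mathcal P^T\hat{\mathcal A}.$$
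Its spectrum does not depend on how the steps are divided between pre- and post-smoothing.

**Definition 1.** Let $\gamma,\kappa>1$. The class $\mathcal S_\infty(\gamma,\kappa)$ consists of the configurations $(\mathcal A,\alpha,\mathcal P)$ such that
$$\hat\gamma_A:=\frac1{\alpha(2-\alpha\lambda_{\max}(D_A^{-1}A))}\le\gamma,\qquad \hat\gamma_{\hat C}:=\lambda_{\max}\big(D_{\hat C}^{-1}(C+BA^{-1}B^T)\big)\le\gamma,$$
and such that the approximation properties
$$\min_v\|u-P_Av\|_{D_A}^2\le\kappa\|u\|_A^2,\qquad \min_q\|p-P_{\hat C}q\|_{D_{\hat C}}^2\le\kappa\|p\|_{\hat C}^2\tag{1}$$
hold for all $u,p$.

In the subclass $\mathcal S_s(\gamma,\kappa)$, the matrices $A,B,C$ are bi-level block circulant, the block sizes of $A$ and $C$ add up to at most $s$, and both prolongations are circulant.

Throughout the paper
$$K=\kappa\gamma,\qquad \tau=\omega\gamma,$$
and $\omega$ is *admissible*, that is, $0<\tau<2$. The starting point of [1, 2] is the following consequence of [3, Theorem 4.4].

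**Theorem 1** ([3]). *On $\mathcal S_\infty(\gamma,\kappa)$, the spectral radius $\rho(E_1)$ is bounded by a constant smaller than $1$ that depends only on $\gamma,\kappa,\omega$.*

We shall work with the scaled matrices
$$X=\mathcal D^{-1/2}\hat{\mathcal A}\mathcal D^{-1/2},\qquad H=\tfrac12(X+X^T),\qquad S=I-\omega X.$$
Let $\mathcal Z$ be the orthogonal complement of the range of $\mathcal D^{1/2}\mathcal P$, viewed as a complex space. Let the columns of $Z$ be a real basis of it. The next lemma is in substance due to Notay [3, 5]. We include its proof for completeness.

**Lemma 1.** *For a configuration in $\mathcal S_\infty(\gamma,\kappa)$ the following hold.*

*(a) $X^TH^{-1}X=XH^{-1}X^T\le\gamma I$. Consequently, for all $x,z$,*
$$\|Xx\|^2\le\gamma\|x\|_H^2,\qquad \|X\|\le\gamma,\qquad\|S\|\le1,\qquad \operatorname{Re}z^*X^{-1}z\ge\|z\|^2/\gamma .$$

*(b) $z^*H^{-1}z\le\kappa\|z\|^2$ for $z\in\mathcal Z$, and this is equivalent to (1).*

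*(c) The nonzero eigenvalues of $E_\nu$ are those of $G_0^{-1}G_\nu$, where $G_\nu=Z^TS^\nu X^{-1}Z$. Each of them has the form*
$$\lambda=\frac{z^*S^\nu X^{-1}z}{z^*X^{-1}z},\qquad z\in\mathcal Z,\quad\|z\|=1.\tag{2}$$

*Proof.* By diagonal scaling we may assume $\mathcal D=I$.

(a) Both products equal $(A+\hat B^T\hat C^{-1}\hat B)\oplus(\hat C+\hat BA^{-1}\hat B^T)$. The second block is $C+BA^{-1}B^T\le\gamma I$. From $\hat C\ge BQB^T$ we get $B^T\hat C^{-1}B\le Q^{-1}$. Hence the first block is at most
$$A+(I-\alpha A)^2Q^{-1}=Q^{-1}\le\gamma I.$$
Thus $\|XH^{-1/2}\|^2\le\gamma$, which gives the first two consequences. The others follow from $\|Sx\|^2\le\|x\|^2-\omega(2-\tau)\|x\|_H^2$ and $\operatorname{Re}z^*X^{-1}z=\|X^{-1}z\|_H^2$.

(b) Let $\Pi_{\mathcal Z}$ be the orthogonal projector onto $\mathcal Z$. Both statements say that $\|\Pi_{\mathcal Z}H^{-1/2}\|^2\le\kappa$.

(c) The projectors $I-\Pi$ and $X^{-1}ZG_0^{-1}Z^T$ have the same range and null space, so they coincide. A cyclic permutation of the factors of $E_\nu$ gives the first claim. If $G_\nu y=\lambda G_0y$, take $z=Zy/\|Zy\|$. ∎

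## 2. TGM with several smoothing steps in the multilevel block setting

Our lower bounds start from a small matrix with the sign pattern of $X$. The following lemma embeds such a matrix in a configuration that satisfies Definition 1.

**Lemma 2.** *Let $A_0,B_0,C_0\in\mathbb R^{m\times m}$, with $A_0,C_0$ SPD, and let $w_A,w_C\in\mathbb R^m$. Put*
$$X_0=\begin{bmatrix}A_0&B_0^T\\-B_0&C_0\end{bmatrix},\qquad H_0=A_0\oplus C_0,\qquad W=\begin{bmatrix}w_A&0\\0&w_C\end{bmatrix},$$
*and assume*
$$X_0^TH_0^{-1}X_0\le\frac\gamma2I,\qquad W^TH_0^{-1}W\le\Big(\kappa-\frac1\gamma\Big)I.\tag{3}$$
*Define*
$$G'_\nu=\gamma^{-1}(1-\tau)^\nu I_2+W^T(I-\omega X_0)^\nu X_0^{-1}W .$$
*There is a configuration in $\mathcal S_s(\gamma,\kappa)$, with $s\le c(\gamma,\kappa)\,m$, for which every nonzero eigenvalue of $(G'_0)^{-1}G'_\nu$ is an eigenvalue of $E_\nu$.*

*Proof.* Let $\ell\ge4m$ be the least multiple of $4$ such that
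$$\frac{\gamma(m+1)}{\ell-m-1}\le\min\Big\{\gamma-1,\;1-\frac1\kappa\Big\}.$$
Define the $\ell\times\ell$ matrices
$$A=A_0\oplus[\gamma]\oplus t_AI,\qquad\hat C=C_0\oplus[\gamma]\oplus t_CI,\qquad\hat B=B_0\oplus O,$$
where $t_A,t_C$ are chosen so that $A$ and $\hat C$ have trace $\ell$. By (3) we have $A_0,C_0\le\frac\gamma2I$, so the choice of $\ell$ gives $t_A,t_C\in[1/\kappa,\gamma]$.

A real symmetric matrix is orthogonally similar to one with constant diagonal [14, Section 2.2]. After orthogonal changes of the velocity and pressure bases we therefore have $\mathcal D=I$. With $\mathcal D=I$ all our formulas are invariant under these changes, so we keep computing in the original bases.

Take $\alpha=1/\gamma$ and set
$$B=B_0(I-\alpha A_0)^{-1}\oplus O,\qquad C=\hat C-BQB^T.$$
We check that $C>0$. The matrix $Q_0=\alpha(2I-\alpha A_0)$ satisfies $Q_0^{-1}>\frac\gamma2I$. Hence (3) gives
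$$B_0^TC_0^{-1}B_0\le\tfrac\gamma2I-A_0<Q_0^{-1}-A_0=(I-\alpha A_0)^2Q_0^{-1}.$$
This is equivalent to $BQB^T<\hat C$. Thus $A,B,C$ define a saddle-point matrix with transformed blocks $A,\hat B,\hat C$, and $\hat\gamma_A=\hat\gamma_{\hat C}=\gamma$.

Let $\mathcal Z_A$ be spanned by $(w_A,1,0)$ and the last $3\ell/4-1$ coordinate vectors. These vectors are orthogonal in both the Euclidean and the $A^{-1}$ inner product. Each satisfies $z^TA^{-1}z\le\kappa\|z\|^2$. Let the columns of $V_A\in\mathbb R^{\ell\times\ell/4}$ span $\mathcal Z_A^\perp$, and define $V_C$ in the same way from $w_C$.

By Lemma 1(b), the prolongations $V_A,V_C$ satisfy (1). In the chosen basis, $G_\nu$ is the direct sum of $G'_\nu$ and a diagonal matrix. Lemma 1(c) gives the claim on the eigenvalues.

Finally, use $A,B,C$ as constant symbols, so that $s=2\ell$. For $V=V_A,V_C$, the symbol
$$\mathbf p(\theta_1,\theta_2)=\big[\,V,\ e^{i\theta_1}V,\ e^{i\theta_2}V,\ e^{i(\theta_1+\theta_2)}V\,\big]$$
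generates a circulant prolongation equal to $I_{n^2}\otimes V$ up to a column permutation. The resulting method consists of $n^2$ copies of the one just constructed. ∎

We can now describe the parameters for which $\nu$ steps are safe.

**Theorem 2.**

*(i) If $\nu\tau+(\nu-1)\tau\sqrt K<2$, then every configuration in $\mathcal S_\infty(\gamma,\kappa)$ satisfies*
$$\rho(E_\nu)\le1-\frac{\nu\tau}{2K}\Big(2-\nu\tau-(\nu-1)\tau\sqrt K\Big)<1.$$

*(ii) If $\nu\ge2$ and $\min\{1,\nu\tau\}\sqrt K\ge500$, then some configuration in $\mathcal S_s(\gamma,\kappa)$ has $\rho(E_\nu)>1$. Here $s$ does not depend on $\nu$ or $\omega$.*

*Proof.* (i) Write (2) as $\lambda=1-z^*Mz/g$, where
$$g=z^*X^{-1}z,\qquad M=\omega\sum_{j=0}^{\nu-1}S^j .$$
Since $\|S^j-I\|\le j\tau$, we have $\|M-\nu\omega I\|\le\frac12\nu\omega(\nu-1)\tau$.

By Lemma 1, $\operatorname{Re}g\ge1/\gamma$ and $|g|^2\le\kappa\|X^{-1}z\|_H^2=\kappa\operatorname{Re}g$. Therefore $\xi=\operatorname{Re}(1/g)$ satisfies $\xi\ge1/\kappa$ and $|g|^{-2}\le\gamma\xi\le K\xi^2$. It follows that
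$$|\lambda|\le\sqrt{1-\nu\omega(2-\nu\tau)\xi}+\frac{\nu\omega}2(\nu-1)\tau\sqrt K\,\xi\le1-\frac{\nu\omega\xi}2\Big(2-\nu\tau-(\nu-1)\tau\sqrt K\Big).$$
The bound follows from $\omega\xi\ge\tau/K$.

(ii) Put $t=\min\{1,\nu\tau\}$, $T=\max\{1,\nu\tau\}$ and $L=\sqrt K\ge500$. Define
$$\zeta_1=\frac1{2-2i},\qquad\zeta_2=\frac1{2+iL},\qquad\mu_j=\frac{\gamma\zeta_j}T .$$
We apply Lemma 2 with $m=2$ and
$$A_0=C_0=\operatorname{diag}(\operatorname{Re}\mu_j),\qquad B_0=\operatorname{diag}(\operatorname{Im}\mu_j),\qquad w_A=w_C=T^{-1/2}(1,1)^T.$$
Condition (3) holds because $|\mu_j|^2/\operatorname{Re}\mu_j=\gamma/(2T)$ and $\gamma\,w_A^TA_0^{-1}w_A=6+K/2\le K-1$.

Identify $\begin{bmatrix}a&b\\-b&a\end{bmatrix}$ with $a+ib$. Then $\gamma G_0'$ and $\gamma(G'_0-G'_\nu)$ correspond to
$$g=5+i(L-2)\qquad\text{and}\qquad d=1-(1-\tau)^\nu+\varphi(\zeta_1)+\varphi(\zeta_2),$$
where $\varphi(\zeta)=\big(1-(1-t\zeta/\nu)^\nu\big)/\zeta$. Hence $1-d/g$ is an eigenvalue of $(G'_0)^{-1}G'_\nu$.

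Since $|1-t\zeta_j/\nu|\le1$, we have $|\varphi(\zeta_j)|\le t$. Also $1-(1-\tau)^\nu\le\min\{2,\nu\tau\}\le2t$. Thus $\operatorname{Re}d\le4t$.

Next, $\varphi(\zeta)=t-\beta\zeta+\cdots$ with $\beta=\binom\nu2t^2/\nu^2\ge t^2/4$. Each later coefficient is in modulus at most one third of the preceding one. So
$$|\varphi(\zeta)-t+\beta\zeta|\le\frac{\beta|\zeta|^2}{3-|\zeta|}\qquad(|\zeta|<3).$$
As $\zeta_1=(1+i)/4$, this yields $\operatorname{Im}\varphi(\zeta_1)\le-\beta/5$. It also yields $|\operatorname{Im}\varphi(\zeta_2)|\le2\beta/L$. Thus $\operatorname{Im}d\le-0.19\,\beta$, and
$$\operatorname{Re}(d\bar g)=5\operatorname{Re}d+(L-2)\operatorname{Im}d\le t\,(20-0.047\,Lt)<0 .$$
The eigenvalue $1-d/g$ therefore has real part larger than $1$. ∎

**Remark 1.** Let $K\ge500^2$ and $\nu\ge2$. Every configuration converges if $\nu\omega\gamma\le K^{-1/2}$, and some configuration diverges if $\nu\omega\gamma\ge500\,K^{-1/2}$. The constant $500$ has not been optimized. The case $\nu=1$ is the only one in which a safe $\omega$ can be chosen without knowing $\kappa$.

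## 3. Growth of the spectral radius with the block size

We now fix $\gamma,\kappa,\omega$ and study
$$\rho^*(\nu,s)=\sup\{\rho(E_\nu):(\mathcal A,\alpha,\mathcal P)\in\mathcal S_s(\gamma,\kappa)\}.$$
The numerator of (2) behaves like the remainder of the power series of a bounded analytic function. Such remainders can grow logarithmically, as in Landau's theorem [11]. The next lemma makes this precise. Its last step is the integration by parts that LeVeque and Trefethen [12] used for the Kreiss matrix theorem.

**Lemma 3.** *Let $Y\in\mathbb C^{s\times s}$ have positive definite Hermitian part $H_Y$, and assume $\|Yx\|^2\le\tau\|x\|_{H_Y}^2$ for all $x$, with $\tau<2$. Let $a^*H_Y^{-1}a\le1$ and $b^*H_Y^{-1}b\le1$, and define*
$$f(\zeta)=a^*(\zeta I+Y)^{-1}b-\tfrac12a^*H_Y^{-1}b .$$
*Then $|f(\zeta)|\le\frac12$ for $\operatorname{Re}\zeta\ge0$. Moreover, with $r=\min\{s,\sqrt\nu\}$,*
$$a^*(I-Y)^\nu Y^{-1}b=-\frac1{2\pi i}\int_{1\le|y|\le r}e^{iy}f\Big(\frac{iy}\nu\Big)\frac{dy}y+O(1),\tag{4}$$
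*where the implied constant depends only on $\tau$.*

*Proof.* Put $x=(\zeta I+Y)^{-1}b$. If $\operatorname{Re}\zeta\ge0$, then $\operatorname{Re}x^*b\ge\|x\|_{H_Y}^2$. Hence $\|x-\frac12H_Y^{-1}b\|_{H_Y}\le\frac12$, which proves $|f(\zeta)|\le\frac12$.

We next bound $f$ on a larger region. Let $\sigma=(2+\tau)/4\in(\frac12,1)$, and let $\Delta$ be the disc $|\zeta+\sigma|<\sigma$. For every vector $u$,
$$\|(\sigma I-Y)u\|^2\le\sigma^2\|u\|^2-(1-\tau/2)\|u\|_{H_Y}^2 .$$
In particular, the spectrum of $-Y$ lies in $\Delta$. For $\zeta\notin\Delta$, take squared norms in $(\zeta+\sigma)x=b+(\sigma I-Y)x$. Using
$$\|b\|^2\le\|H_Y\|\le\tau,\qquad |b^*x|\le\|x\|_{H_Y},\qquad |b^*Yx|\le\tau\|x\|_{H_Y},$$
we obtain $(1-\tau/2)\|x\|_{H_Y}^2\le2+6\|x\|_{H_Y}$. So $f=O(1)$ outside $\Delta$.

Let $\Gamma$ be the positively oriented boundary of the star-shaped domain
$$\Delta\ \cup\ \{|\zeta|<\nu^{-1/2},\ \operatorname{Re}\zeta<0\}\ \cup\ \{|\zeta|<\nu^{-1}\}.$$
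The residue theorem gives
$$a^*(I-Y)^\nu Y^{-1}b=f(0)-\frac1{2\pi i}\int_\Gamma(1+\zeta)^\nu f(\zeta)\frac{d\zeta}\zeta .$$
The contour has three kinds of pieces.

- On the arcs centred at $0$ we have $|1+\zeta|^\nu\le e$, so they contribute $O(1)$.
- On the part of $\partial\Delta$ we have $|\zeta|\ge\nu^{-1/2}$ and $|1+\zeta|^2=1-c|\zeta|^2$, with $c=\sigma^{-1}-1>0$. Its contribution is $O\big(\sqrt\nu\int_{\partial\Delta}e^{-c\nu|\zeta|^2/2}|d\zeta|\big)=O(1)$.
- On the two segments, $\zeta=iy/\nu$ with $1\le|y|\le\sqrt\nu$. There $(1+\zeta)^\nu=e^{iy}+O(y^2/\nu)$, and the error term contributes $O(1)$.

This proves (4) with $\sqrt\nu$ in place of $r$.

Suppose finally that $s<\sqrt\nu$. The real and imaginary parts of $y\mapsto f(iy/\nu)$ are rational functions of degree at most $2s$, with values in $[-\frac12,\frac12]$. Each is constant or takes every value at most $2s$ times, so its total variation is at most $2s$. Integration by parts bounds the integral over $s\le|y|\le\sqrt\nu$ by $O((1+s)/s)=O(1)$. ∎

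**Theorem 3.** *Fix $\gamma,\kappa>1$ and $0<\omega<2/\gamma$. There are constants $c$ and $r_0$, depending only on these parameters, with the following property. If $s\in\mathbb N\cup\{\infty\}$ and $r=\min\{s,\sqrt\nu\}\ge r_0$, then*
$$\frac{K-1}{2\pi}\log r-c\log\log r\ \le\ \rho^*(\nu,s)\ \le\ \frac{K-1}{2\pi}\log r+c .$$
*In particular, $\rho^*(\nu,\infty)\sim\frac{K-1}{4\pi}\log\nu$ as $\nu\to\infty$.*

*Proof. Upper bound.* For finite $s$, the matrix $X$ is unitarily similar to a block diagonal matrix with blocks of size at most $s$. For $s=\infty$ we regard $X$ as a single block. By Lemma 1(a), Lemma 3 applies to each block of $\omega X$. Since $|f|\le\frac12$ in (4),
$$\Lambda:=\|H^{1/2}S^\nu X^{-1}H^{1/2}\|\le\frac1{2\pi}\log r+O(1).$$

Inserting this directly in (2) would give the factor $K$. To obtain $K-1$, take $z$ as in (2) and put
$$z_+=(I-X/\gamma)z,\qquad z_-=(I-X^T/\gamma)z .$$
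By $X+X^T=2H$ and Lemma 1,
$$\|z_+\|_{H^{-1}}^2+\|z_-\|_{H^{-1}}^2=2z^*H^{-1}z-\frac4\gamma+\frac2{\gamma^2}z^*X^TH^{-1}Xz\le2\Big(\kappa-\frac1\gamma\Big).$$
Hence $|z_-^*S^\nu X^{-1}z_+|\le(\kappa-1/\gamma)\Lambda$. Moreover,
$$z^*S^\nu X^{-1}z=z_-^*S^\nu X^{-1}z_++\frac2\gamma z^*S^\nu z-\frac1{\gamma^2}z^*S^\nu Xz,$$
and the last two terms have total modulus at most $3/\gamma$. The denominator in (2) has modulus at least $1/\gamma$. Therefore
$$|\lambda|\le(K-1)\Lambda+3 .$$

*Lower bound.* Put $\varepsilon=1/\log r$ and $m=\lfloor r/\log r\rfloor$. Define
$$\Omega=\operatorname*{diag}_{0\le k<m}\big(k+\tfrac14\big),\qquad N=\begin{bmatrix}O&\Omega\\-\Omega&O\end{bmatrix},\qquad v=\sqrt{\frac2\pi}\begin{bmatrix}\mathbf 1\\0\end{bmatrix},$$
where $\mathbf 1\in\mathbb R^m$ is the vector of ones. Set
$$Y=\frac{2\pi}\nu\big(N+vv^T+\varepsilon I\big),\qquad b=\sqrt{\frac{2\pi}\nu}\,v .$$
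Then $b^TH_Y^{-1}b\le1$. Since $r^2\le\nu$,
$$YH_Y^{-1}Y^T=Y^TH_Y^{-1}Y\le\frac{2\pi}\nu\Big(\frac{2m}\pi+\varepsilon+\frac{m^2}\varepsilon\Big)I=O\Big(\frac1{\log r}\Big)I.\tag{5}$$
For large $r$ this is at most $\frac\tau2I$, and $2m\le\sqrt\nu$. So Lemma 3 applies with $a=b$, and the integral in (4) extends to $|y|=2m$.

The Sherman–Morrison formula gives
$$b^T(\zeta I+Y)^{-1}b=F\Big(\varepsilon+\frac{\nu\zeta}{2\pi}\Big),\qquad F=\frac h{1+h},$$
where
$$h(\zeta)=v^T(\zeta I+N)^{-1}v=\frac1\pi\sum_{k=0}^{m-1}\Big(\frac1{\zeta-i(k+\frac14)}+\frac1{\zeta+i(k+\frac14)}\Big).$$
This is a reactance function in Foster's form [13]. We compare it with
$$h_\infty(\zeta)=\coth\pi\big(\zeta-\tfrac i4\big)=\frac1\pi\sum_{k\ge0}\Big(\frac1{\zeta-i(k+\frac14)}+\frac1{\zeta+i(k+\frac34)}\Big).$$

Let $\zeta=\varepsilon+iy/(2\pi)$ with $1\le y\le2m$. For $k<m$, corresponding terms of the two sums differ by $O((y+k)^{-2})$. For $k\ge m$, the terms of $h_\infty$ are $O(y/k^2)$. Thus $h-h_\infty=O(1/y+y/m)$.

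Both $h(\zeta)$ and $h_\infty(\zeta)$ have nonnegative real part, and $u\mapsto u/(1+u)$ is $1$-Lipschitz on the right half-plane. Since $h_\infty/(1+h_\infty)=\frac12(1+ie^{-2\pi\zeta})$, we conclude that
$$F\Big(\varepsilon+\frac{iy}{2\pi}\Big)=\frac12+\frac i2e^{-2\pi\varepsilon}e^{-iy}+O\Big(\frac1y+\frac ym\Big).$$

The value $f(iy/\nu)$ differs from this by a real constant in $[0,\frac12]$, and $f(\bar\zeta)=\overline{f(\zeta)}$. The error term and the constant terms contribute $O(1)$ to (4). Hence
$$b^T(I-Y)^\nu Y^{-1}b=-\frac1\pi\int_1^{2m}\operatorname{Im}\Big(e^{iy}f\Big(\frac{iy}\nu\Big)\Big)\frac{dy}y+O(1)=-\frac{e^{-2\pi\varepsilon}}{2\pi}\log m+O(1).$$
On the other hand,
$$0\le b^TY^{-1}b=F(\varepsilon)\le h(\varepsilon)\le\frac{2\varepsilon}\pi\sum_{k\ge0}\big(k+\tfrac14\big)^{-2}=O(\varepsilon).$$

Now apply Lemma 2 with $X_0=Y/\omega$, $w_C=0$ and $(w_A,0)=\sqrt{(\kappa-1/\gamma)/\omega}\;b$. Condition (3) follows from (5) and $b^TH_Y^{-1}b\le1$. The block size is $O(m)$, hence at most $s$ for large $r$. The matrices $G'_\nu$ are diagonal, and $\varepsilon\log m\le1$. So $E_\nu$ has the eigenvalue
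$$\frac{(1-\tau)^\nu+(K-1)\,b^T(I-Y)^\nu Y^{-1}b}{1+(K-1)\,b^TY^{-1}b}=-\frac{K-1}{2\pi}\log m+O(1).$$
Since $\log m=\log r-\log\log r+O(1)$, the proof is complete. ∎

**Remark 2.** If $B=O$, then $\rho(E_\nu)<1$ for all $\nu$. The growth is thus caused by the coupling between velocity and pressure. The extremal configurations use the recommended value $\alpha=1/\lambda_{\max}(D_A^{-1}A)$. They are algebraic constructions with constant symbols, so they are block Toeplitz as well as block circulant.

## 4. Saddle-point matrices from the Stokes equation

We now show that divergence also occurs for a standard discretization.

### 4.1. The discretization and the admissible smoothing parameters

Consider the forms $\int\nabla\mathbf u:\nabla\mathbf v$ and $-\int q\operatorname{div}\mathbf u$ on the torus $(\mathbb R/n\mathbb Z)^2$, with $n$ a multiple of $4$. The Q1-iso-Q2/Q1 pair uses bilinear pressures on the mesh of width $1$ and bilinear velocities on the mesh of width $\frac12$. Here $C=O$. Other mesh widths differ by a diagonal scaling, which does not change the spectrum of $E_\nu$. The coarse meshes have widths $2$ and $1$, and both prolongations are bilinear interpolation.

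The constant velocities and pressures lie in the null spaces of $\hat{\mathcal A}$ and $\hat{\mathcal A}^T$, and in the range of $\mathcal P$. As usual, we restrict all operators to fields of zero mean. The matrix $\mathcal D$ is scalar on each field, so the proofs of Lemma 1 and Theorem 2(i) apply unchanged.

Let $T$ have stencil $(-1,2,-1)$ and put $M=I-T/6$. On each velocity component, $A=T\otimes M+M\otimes T$. Thus $D_A=\frac83I$ and $\lambda_{\max}(A)=4$. As in [1], we take $\alpha=\frac23$, which gives
$$\hat\gamma_A=\tfrac32,\qquad\hat B=B\big(I-\tfrac14A\big),\qquad\hat C=B\big(\tfrac12I-\tfrac1{16}A\big)B^T.$$

The two blocks of $B=[B_x,B_y]$ have row stencils $\mathbf d\otimes\mathbf m$ and $\mathbf m\otimes\mathbf d$, where
$$\mathbf d=\tfrac14(1,2,0,-2,-1),\qquad\mathbf m=\tfrac1{24}(1,6,10,6,1).\tag{6}$$
These are the integrals of the one-dimensional velocity hat functions against the derivative of a pressure hat function, and against the pressure hat function itself.

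**Proposition 1.** *We have $D_{\hat C}=\frac{59}{384}I$ and $\sup_n\hat\gamma_{\hat C}=\frac{384}{59}$. The approximation properties (1) hold with $\kappa$ independent of $n$.*

*Proof.* The quadratic forms of $I,T,M$ take the values $\frac58,\frac34,\frac12$ on $\mathbf d$ and the values $\frac{29}{96},\frac7{48},\frac5{18}$ on $\mathbf m$. The diagonal entry of $\hat C$ is therefore
$$2\Big[\frac12\cdot\frac58\cdot\frac{29}{96}-\frac1{16}\Big(\frac34\cdot\frac5{18}+\frac12\cdot\frac7{48}\Big)\Big]=\frac{59}{384}.$$

On the torus $\|\operatorname{div}\mathbf u\|_{L^2}\le\|\nabla\mathbf u\|_{L^2}$. So $BA^{-1}B^T$ is bounded by the pressure mass matrix, and hence by $I$. Testing with the interpolants of $p=\sin(2\pi x_1/n)$ and $\mathbf u=(\cos(2\pi x_1/n),0)$ shows that its largest eigenvalue tends to $1$.

Finally, $\hat C\ge\frac14BB^T$. By (6), the symbol of $BB^T$ is $\delta(\theta_1)\mu(\theta_2)+\mu(\theta_1)\delta(\theta_2)$, where
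$$\delta(\theta)=\sin^2\tfrac\theta2+\tfrac14\sin^2\theta,\qquad\mu(\theta)=\Big(\frac{5+\cos\theta}{12}\Big)^2+\tfrac14\cos^2\tfrac\theta2\ge\tfrac19 .$$
Hence $\hat C$ dominates a fixed multiple of the five-point Laplacian. So does $A$, because $M\ge\frac13I$. The standard estimate for bilinear interpolation now gives (1). ∎

We thus take $\gamma=384/59$, and the admissible interval is
$$0<\omega<\tfrac{59}{192}.\tag{7}$$

**Remark 3.** The symbol of $B$ printed in [1, Section 3.1] differs from the one given by (6), for instance in its first component. The interval obtained there is $(0,\frac{11}{12})$. Our statements concern the periodic matrix assembled from the bilinear forms, and we draw no conclusion about the tables of [1].

### 4.2. Spectral analysis on an invariant subspace

Let $\mathcal V$ consist of the grid functions $(u_1,0,p)$ that are independent of $x_2$, with $u_1$ even in $x_1$, $p$ odd in $x_1$, and both changing sign under $x_1\mapsto x_1+2$. Such a function is determined by $u_1(0)$, $u_1(\frac12)$ and $p(1)$. We use the coordinates
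$$u_1(0)=\xi,\qquad u_1(\tfrac12)=\tfrac12\xi+\eta,\qquad p(1)=8w .$$

**Proposition 2.** *The space $\mathcal V$ is invariant under $E_\nu$. In the coordinates $(\xi,\eta,w)$, the restriction is*
$$E_\nu|_{\mathcal V}=(I-\omega J)^\nu(I-\mathbf e_1\mathbf k^T),\qquad J=\begin{bmatrix}\frac38&-\frac34&\frac34\\[2pt]-\frac3{16}&\frac98&\frac3{16}\\[2pt]-\frac{42}{59}&-\frac{36}{59}&\frac{66}{59}\end{bmatrix},\qquad\mathbf k=\begin{bmatrix}1\\0\\\frac72\end{bmatrix}.\tag{8}$$

*Proof.* The stencils respect the symmetries that define $\mathcal V$. Independence of $x_2$ is preserved by $B^T$ because the entries of $\mathbf m$ in even positions and in odd positions each sum to $\frac12$, while those of $\mathbf d$ each sum to $0$.

In the nodal coordinates, $A$, $B$ and $B^T$ act as
$$\begin{bmatrix}2&-2\\-1&2\end{bmatrix},\qquad\begin{bmatrix}\frac12&1\end{bmatrix},\qquad\begin{bmatrix}\frac14\\[2pt]\frac14\end{bmatrix}.$$
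Hence $\hat B$, $\hat B^T$ and $\hat C$ act as $[\frac12,\frac34]$, $[\frac14,\frac3{16}]^T$ and $\frac{11}{64}$. The image of $(\xi,\eta,w)$ under $\hat{\mathcal A}$ therefore has nodal values
$$r_0=\xi-2\eta+2w,\qquad r_{1/2}=2\eta+\tfrac32w,\qquad r_p=-\tfrac78\xi-\tfrac34\eta+\tfrac{11}8w .$$
Dividing by the diagonal and returning to the coordinates $(\xi,\eta,w)$ gives $J$.

The matrices $\mathcal P$ and $\mathcal P^T$ map between $\mathcal V$ and its coarse analogue. In that analogue the pressure vanishes, and its prolongation is spanned by $\mathbf e_1$. The restricted residual is proportional to $r_0+r_{1/2}=\xi+\frac72w$. Hence $\Pi|_{\mathcal V}=\mathbf e_1\mathbf k^T$. ∎

A direct computation gives $\mathbf k^T(tI-J)^{-1}\mathbf e_1=\psi(t)/\chi(t)$, where
$$\chi(t)=\det(tI-J)=t^3-\tfrac{309}{118}t^2+\tfrac{4923}{1888}t-\tfrac{135}{118},\qquad\psi(t)=t^2-\tfrac{2235}{472}t+\tfrac{270}{59}.$$
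Since $\chi(1.2795)<0<\chi(1.2797)$, there is a real root $\mu_0$ in that interval. The sum and the product of the roots show that the other two are $\mu_\pm=a\pm ib$, with
$$0.669<a<0.670,\qquad0.667<b<0.668 .\tag{9}$$

Let $c_0,c_+$ and $c_-=\bar c_+$ be the residues of $\psi/\chi$ at these roots. Then $c_0=\psi(\mu_0)/\chi'(\mu_0)$. The expansion at infinity gives $\sum c_j=1$ and $\sum c_j\mu_j=-\frac{999}{472}$. Consequently
$$0.18<c_0<0.2,\qquad2\operatorname{Re}c_+=1-c_0,\qquad2\operatorname{Im}c_+=\frac{\frac{999}{472}+c_0\mu_0+(1-c_0)a}b>4.3 .\tag{10}$$

### 4.3. Divergence for every admissible smoothing parameter

**Theorem 4.** *Consider the periodic Stokes TGM of Subsection 4.1, with $n$ a multiple of $4$, and let $\omega$ satisfy (7).*

1. *The spectral radius $\rho(E_1)$ is bounded by a constant smaller than $1$ and independent of $n$.*
2. *Put $\phi=\arctan\frac{\omega b}{1-\omega a}$. There is at least one integer $\nu$ with $0.92\le\nu\phi\le1.2$. For every such $\nu$, the matrix $E_\nu$ has a real eigenvalue smaller than $-1$ and independent of $n$.*

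*In particular, for $\omega=\frac3{10}$ the method with two pre- and two post-smoothing steps diverges.*

*Proof.* The first item follows from Proposition 1 and Theorem 2(i) with $\nu=1$.

By (7) and (9) we have $0<\phi<0.26$, so the required $\nu$ exists. For $\omega=\frac3{10}$ we have $0.24<\phi<0.25$, so $\nu=4$ qualifies.

Put $\vartheta=\nu\phi$ and $U=(I-\omega J)^\nu$. The eigenvalues of $U$ are $q_0=(1-\omega\mu_0)^\nu\in(0,1)$ and $q_\pm=\varrho e^{\mp i\vartheta}$, with $\varrho<1$. In particular, $\det(I+U)>0$. Since $\mathbf k^T\mathbf e_1=1$, the determinant formula for a rank-one update gives
$$\det(I+E_\nu|_{\mathcal V})=\det(I+U)\;\mathbf k^T(I+U)^{-1}\mathbf e_1=\det(I+U)\sum_j\frac{c_j}{1+q_j}.$$
A negative determinant forces a real eigenvalue of $E_\nu$ below $-1$. It thus suffices to prove that the last sum is negative.

Multiplying the sum by $|1+q_+|^2$, and using $q_0>0$ and (10), we obtain
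$$\begin{aligned}|1+q_+|^2\sum_j\frac{c_j}{1+q_j}&\le1+c_0\varrho^2-\varrho\big(2\operatorname{Im}c_+\sin\vartheta-(1+c_0)\cos\vartheta\big)\\&\le1+0.2\varrho^2-\varrho L(\vartheta),\end{aligned}\tag{11}$$
where $L(\vartheta)=4.3\sin\vartheta-1.2\cos\vartheta$. On $[0.92,1.2]$ we have $L>2.6$, so the right-hand side of (11) decreases with $\varrho\in[0,1]$.

To bound $\varrho$ from below, write
$$-\log(1-\omega\mu_+)=\int_0^\omega\frac{a-t|\mu_+|^2+ib}{|1-t\mu_+|^2}\,dt .$$
The imaginary part is $\phi$, and the real part is at most $(a/b)\phi<1.005\,\phi$. Hence $\varrho\ge\varrho_0:=e^{-1.005\vartheta}$. Since $\varrho_0<0.4$, the right-hand side of (11) is at most
$$1.032-e^{-1.005\vartheta}L(\vartheta).$$

On $[0.92,1.2]$ the function $L$ is positive and concave, so $e^{-1.005\vartheta}L(\vartheta)$ is log-concave. Its minimum is attained at an endpoint. Both endpoint values lie in $(1.06,1.08)$. The right-hand side of (11) is therefore negative. ∎

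**Remark 4.** Stronger damping only postpones the divergence. For small $\omega$, the numbers of steps in Theorem 4 range from about $1.4/\omega$ to about $1.8/\omega$. The proof shows the cause: the smoother rotates the components belonging to $\mu_\pm$, and the oblique coarse grid correction then amplifies them by more than they have been damped.

## 5. Numerical example

Table 1 evaluates the $3\times3$ matrix (8) for $\omega=3/10$. Each entry is, up to rounding, a lower bound for $\rho(E_\nu)$ on every grid with $n$ a multiple of $4$. The table is not used in the proofs.

**Table 1.** Spectral radius of $E_\nu|_{\mathcal V}$ for $\omega=3/10$.

| $\nu$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| spectral radius | 0.59 | 0.73 | 1.16 | 1.37 | 1.40 | 1.31 | 1.15 | 0.94 |

Divergence already appears with three steps and persists up to seven. On this subspace the spectral radius tends to zero as $\nu\to\infty$. The failure thus lies between the single step of the algebraic theory and the many steps assumed in classical analyses.

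## 6. Conclusions

The restriction to one smoothing step in the two-grid theory for transformed saddle-point systems cannot be dropped. For large $K$, several steps are safe for all systems only when $\nu\omega\gamma$ is at most of order $K^{-1/2}$. For fixed parameters, the worst spectral radius grows like $\frac{K-1}{2\pi}\log\min\{s,\sqrt\nu\}$, so the size of the symbol limits the harm that extra smoothing can do. For the periodic Q1-iso-Q2/Q1 method of Section 4, every admissible relaxation parameter leads to divergence for some number of steps.

These results concern the stationary two-grid iteration and do not rule out fast convergence with Krylov acceleration. We have not treated the Stokes problem with Dirichlet conditions, and we do not know whether the term $\log\log r$ in Theorem 3 can be removed.

## References

[1] M. Bolten, M. Donatelli, P. Ferrari, I. Furci, Symbol based convergence analysis in block multigrid methods with applications for Stokes problems, arXiv:2107.07945.

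[2] M. Bolten, M. Donatelli, P. Ferrari, I. Furci, Symbol based convergence analysis in multigrid methods for saddle point problems, arXiv:2203.05959.

[3] Y. Notay, A new algebraic multigrid approach for Stokes problems, Numer. Math. 132 (2016), 51–84.

[4] Y. Notay, Algebraic multigrid for Stokes equations, SIAM J. Sci. Comput. 39 (2017), S88–S111.

[5] Y. Notay, Algebraic analysis of two-grid methods: the nonsymmetric case, Numer. Linear Algebra Appl. 17 (2010), 73–96.

[6] Y. Notay, Analysis of two-grid methods: the nonnormal case, Math. Comp. 89 (2020), 807–827.

[7] X. Xu, Convergence analysis of two-grid methods for nonsymmetric positive definite systems, arXiv:2204.07918.

[8] R. Nabben, L. Rooch, Optimal transfer operators for nonsymmetric two-grid methods, arXiv:2604.21648.

[9] R. Nabben, L. Rooch, Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods, arXiv:2604.21815.

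[10] L. John, U. Rüde, B. Wohlmuth, W. Zulehner, On the analysis of block smoothers for saddle point problems, arXiv:1612.01333.

[11] E. Landau, Abschätzung der Koeffizientensumme einer Potenzreihe, Arch. Math. Phys. 21 (1913), 42–50, 250–255.

[12] R. J. LeVeque, L. N. Trefethen, On the resolvent condition in the Kreiss matrix theorem, BIT 24 (1984), 584–591.

[13] R. M. Foster, A reactance theorem, Bell Syst. Tech. J. 3 (1924), 259–267.

[14] R. A. Horn, C. R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.
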